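\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\DLRp}{\ensuremath{\mathcal{DLR}^{+}}}
\newcommand{\DLRpm}{\ensuremath{\mathcal{DLR}^{\pm}}}
\newcommand{\KB}{\ensuremath{\mathcal{KB}}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Eq}{\mathit{Eq}}
\newcommand{\Suc}{\mathit{Succ}}
\newcommand{\Root}{\mathit{Root}}
\newcommand{\Lt}{\mathit{Lt}}
\newcommand{\hull}[1]{\langle #1\rangle}

\title{Which Joins Can the Description Logic \DLRp{} Express?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask which joins a \DLRp{} knowledge base can define when it may use any
number of auxiliary names. We answer this for typed, constant-free unions of
conjunctive queries, over schemas with functional dependencies whose left-hand
sides are non-empty. Under the standard semantics, where relations may be
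infinite, the criterion is decidable: after chasing and minimising, each
disjunct must be connected, the closures of its atoms must form an acyclic
hypergraph, and one closure must contain all answer variables. In particular,
an equijoin of two relations on one attribute is expressible exactly when that
attribute is a key of one of them. We also classify the expressible external
uniqueness axioms. These results correct two claims made when the logic was
introduced. If all relations are required to be finite, connectedness is the
only condition left, and all external uniqueness axioms become expressible.
\end{abstract}

\section{Introduction}

We study the ability of the description logic \DLRp{} of Artale, Franconi,
Pe\~naloza and Sportelli~\cite{AFPS} to express joins. The logic has
projections, counting and objectification, but no join constructor.
Nevertheless, \cite[Sect.~3]{AFPS} proposes axioms for equijoins, and derives
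external uniqueness and identification axioms from them. For example, given
\[
\mathtt{Supplies(supplier,part)},\qquad \mathtt{Serves(supplier,city)},
\]
the join is represented by a relation $\mathtt{Offer(supplier,part,city)}$ whose
two projections are the given relations, restricted to their common suppliers.
A key on $\mathtt{Offer}$ is then meant to say that a part and a city determine
the supplier.

These axioms are too weak. Let $s_1$ and $s_2$ both supply $p_1,p_2$ and both
serve $c_1,c_2$. The relation
\[
\mathtt{Offer}=\{(s_1,p_1,c_1),\ (s_1,p_2,c_2),\ (s_2,p_1,c_2),\ (s_2,p_2,c_1)\}
\]
has the required projections and satisfies the key. Yet it is only half of the
join, and no part and city determine a supplier.

One would expect better axioms to exist, since \DLRp{} is undecidable and a
knowledge base may introduce auxiliary relations of any arity. We determine when
they do. Fix a set $F$ of functional dependencies with non-empty left-hand
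sides.
\begin{itemize}
\item Under the standard semantics, a typed, constant-free union of conjunctive
queries can be defined together with $F$ if and only if it is \emph{tame}, a
decidable acyclicity condition (Theorem~\ref{th:main}). The relation
$\mathtt{Offer}$ can be defined only if $\mathtt{supplier}$ is a key of
$\mathtt{Supplies}$ or of $\mathtt{Serves}$.
\item Under the same semantics, an external uniqueness axiom can be expressed
together with $F$ if and only if its join can be defined, or a key of one of the
joined relations already implies it (Theorem~\ref{th:ext}).
\item If all relations, including the auxiliary ones, must be finite, then every
connected query of the above kind and every external uniqueness axiom can be
expressed (Corollary~\ref{cor:fin}).
\end{itemize}
The negative results are the main contribution. They must hold whatever the
auxiliary names mean, so an invariance property of the given relations is not
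enough. We use structural Ramsey theory to make the auxiliary names behave
uniformly. We then glue several models of the knowledge base into one that
violates the constraint.

\section{The Description Logic \DLRp{} and Its Encodings}

We recall the logic from~\cite{AFPS}, assuming that attribute renamings have
already been applied. Each relation name $R\!N$ has a signature $\tau(R\!N)$ of
at least two attributes. Concepts and relations are given by
\begin{align*}
C &\to C\!N \mid \neg C\mid C\sqcap C\mid \exists^{\ge k}[U]R\mid
       {\circledcirc}R\mid {\odot}R\!N,\\
R &\to R\!N\mid R\setminus R\mid R\sqcap R\mid R\sqcup R\mid \sigma_{U:C}R\mid
       \pi^{\le k}[L]R\mid\pi^{\ge k}[L]R,
\end{align*}
where $k\ge1$, $L\subsetneq\tau(R)$ and $|L|\ge2$. A tuple maps a set of
attributes to the domain. The concept $\exists^{\ge k}[U]R$ contains the
$U$-values of at least $k$ tuples of $R$, and $\sigma_{U:C}R$ selects the tuples
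whose $U$-value is in $C$. The relations $\pi^{\le k}[L]R$ and $\pi^{\ge k}[L]R$
contain those tuples of the projection of $R$ on $L$ that have at most,
respectively at least, $k$ extensions in $R$. The concepts ${\circledcirc}R$ and
${\odot}R\!N$ are the images of $R$ and $R\!N$ under objectification functions
$\imath$ and $\ell_{R\!N}$.

As in the definition in~\cite[Sect.~2]{AFPS}, these functions map all tuples
injectively into the domain, including tuples with one attribute. Thus
infinitely many identifiers are never used by a relation, which we need in
Lemma~\ref{lem:glue}.

A knowledge base consists of a TBox of inclusions and an ABox of assertions.
We regard it as a first-order sentence, with one function symbol for each
objectification function and set of attributes. We write $\pi[L]R$ for the plain
projection, reading it as $\exists^{\ge1}[U]R$ if $L=\{U\}$ and as $R$ if
$L=\tau(R)$. A concept name to which an attribute has been assigned serves as a
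relation name of arity one.

A \emph{schema} is a finite set of relation names. A \emph{database} is a finite
or countable set of facts $R(t)$ over the schema. The \emph{restriction} of an
interpretation is the database of its facts over the schema.

\begin{definition}
A knowledge base, possibly with further names and attributes, \emph{encodes} a
set $\Sigma$ of constraints if the restrictions of its countable models are
exactly the databases satisfying $\Sigma$. It \emph{finitely encodes} $\Sigma$
if the restrictions of its countable models with all relations finite are
exactly the finite databases satisfying $\Sigma$.
\end{definition}

This is a form of model-conservative rewriting~\cite{KLWZ}. We use the same
words for classes of databases.

A \emph{functional dependency} (FD) has the form $R:L\to U$, where
$\emptyset\ne L\subseteq\tau(R)$ and $U\in\tau(R)\setminus L$. FDs can be
written as \DLRp{} axioms~\cite{AFPS}. Throughout, $F$ is a finite set of FDs.

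A \emph{query} $q(x_1,\dots,x_n)$ is a union of conjunctive queries without
constants or equalities. Queries are \emph{typed}: each variable is used with
only one attribute, and the answer variables have distinct attributes. Unions of
projections of natural joins are of this kind. If $n\ge1$, the constraint
$\delta_q$ says that a new schema name $V$ contains exactly the answers to $q$.
If $n=0$, it says that $q$ is false. Our question is when $F\cup\{\delta_q\}$
has an encoding.

A \emph{relabelling} of a database chooses one injection for each attribute $U$
and applies it to all $U$-values. Relabellings preserve $F$ and, since $q$ is
typed, $\delta_q$.

\section{The Tame Fragment of Conjunctive Queries}

We identify a conjunctive query with a pair $(X,\bar a)$, where $X$ is the
finite database of its atoms and $\bar a$ is its answer tuple. Homomorphisms of
pairs preserve the answer tuple. To \emph{normalise} $q$, chase each disjunct
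with $F$ and replace it by its core. Then delete, one at a time, the disjuncts
into which another disjunct maps homomorphically. The result is typed and is
equivalent to $q$ under $F$~\cite{AHV}. From now on $q$ is normalised.

Fix a disjunct $(X,\bar a)$. We often identify a fact with its set of values. A
set $Z$ of values of $X$ is \emph{closed} if $t[L]\subseteq Z$ implies
$t[U]\in Z$, for all $R(t)\in X$ and all $R:L\to U$ in $F$. The least closed set
containing a fact $\alpha$ is $\cl(\alpha)$. Complements of closed sets are
\emph{open}. A non-empty set of values is \emph{connected} if it induces a
connected subgraph of the graph that joins values occurring in a common fact. A
\emph{join tree} for a family of sets is a tree on its indices in which, for
each $x$, the sets containing $x$ form a subtree.

\begin{definition}\label{def:tame}
The query $q$ is \emph{tame} for $F$ if each disjunct $(X,\bar a)$ of its normal
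form satisfies the following conditions:
\begin{enumerate}
\item the set of values of $X$ is connected;
\item $\bar a\subseteq\cl(\alpha)$ for some fact $\alpha\in X$; and
\item the family $(\cl(\alpha))_{\alpha\in X}$ has a join tree.
\end{enumerate}
\end{definition}

Tameness is clearly decidable. For example, the Boolean query
$R(x,y)\wedge S(y,z)\wedge T(z,x)$ is not tame for $F=\emptyset$. It becomes
tame if $x$ determines $y$ in $R$, because the closure of the $T$-atom then
contains all three variables.

It is known that the conjunctive queries definable in the guarded fragment are
the acyclic ones~\cite{GLS,BBV}. That result involves neither counting nor
auxiliary predicates. Condition~3 is the FD-acyclicity of Carmeli and
Kr\"oll~\cite{CK}, who used it to study evaluation with linear preprocessing
time. Their lower bound for cyclic queries rests on complexity hypotheses and
requires unary FDs. It was recently extended to arbitrary FDs by embedding
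cliques into the query~\cite{LB}. These results do not settle our question,
since an encoding need not give an algorithm: its auxiliary relations may be
arbitrarily large and are not determined by the database. The combinatorial
obstruction is the same, however. Lemma~\ref{lem:sets} below is a form of the
clique embedding of~\cite{LB}, and we prove it for completeness.

\begin{lemma}\label{lem:section}
Let $(X,\bar a)$ be a disjunct of $q$, let $Y$ be a database, and let
$h:Y\to X$ be a homomorphism. If $h(\bar c)=\bar a$ for some $\bar c\in q(Y)$,
then there is a homomorphism $s:X\to Y$ with $h\circ s=\mathrm{id}$.
\end{lemma}
\begin{proof}
Some disjunct maps to $(Y,\bar c)$, and hence to $(X,\bar a)$. By normalisation
it is $(X,\bar a)$ itself. The composite is an endomorphism of a core, so it is
an automorphism. Precomposing with its inverse gives $s$. \qed
\end{proof}

\begin{lemma}\label{lem:sets}
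If $X$ violates condition~3, then there are connected open sets $S_1,\dots,S_m$,
with $m\ge3$, such that any $m-1$ of them are met by a common fact, but no fact
meets them all.
\end{lemma}
\begin{proof}
A set $S$ is open iff $t[U]\in S$ implies $t[L]\cap S\neq\emptyset$, for all
facts and FDs as above. Hence unions and connected components of open sets are
open. It follows that $x\in\cl(\alpha)$ iff every connected open set containing
$x$ meets $\alpha$.

Consider the hypergraph whose vertices are the connected open sets, with an edge
$e_\alpha=\{S\mid S\cap\alpha\ne\emptyset\}$ for each fact $\alpha$. In a join
tree for $(e_\alpha)_\alpha$, each set $\{\alpha\mid x\in\cl(\alpha)\}$ would be
an intersection of subtrees, and condition~3 would hold. So there is no join
tree. By~\cite{BFMY}, the graph joining vertices that share an edge then has a
clique contained in no edge, or a chordless cycle of length at least four.

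In the first case, take a minimal such clique. In the second, let
$T_1,\dots,T_r$ be the cycle, and take $T_1$, $T_2$ and $T_3\cup\dots\cup T_r$.
The last set is open and connected, and any two of the three sets are met by a
common fact. A fact meeting all three would give a chord. \qed
\end{proof}

\section{Mapping Tame Queries to \DLRp}

We pass through an intermediate language. A \emph{rule} is a sentence
\[
\forall\bar x\,\bigl(P(\bar x)\to\exists\bar y\,\psi(\bar x,\bar y)\bigr),
\]
where $\bar x$ is a non-empty tuple of distinct variables and $\psi$ is a
Boolean combination of relational atoms and equalities. Rules move values
between attributes, whereas an inclusion between \DLRp{} relations compares
equal attributes only. We bridge this gap with bijections between the
attributes, in the spirit of the simulation of inclusion dependencies by typed
ones~\cite{CoKa}.

\begin{lemma}\label{lem:rules}
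Let $\Gamma$ be a finite set of rules and FDs over the schema and auxiliary
predicates. Suppose that the class of restrictions of its countable models is
closed under relabelling. Then a TBox encodes this class. The same holds for
finite models and finite encodings.
\end{lemma}
\begin{proof}
Give each auxiliary predicate fresh attributes. Let $\Eq$ be a new relation name
whose signature consists of all attributes, including those introduced below.
Require each attribute to be a key of $\Eq$. For every other name $P$ and every
$U\in\tau(P)$, require $\pi[U]P\sqsubseteq\pi[U]\Eq$. Each $U$-value now
determines one tuple of $\Eq$, which we call its \emph{row}. Every name thus
denotes a relation on rows, and $\pi[U,U']\Eq$ denotes equality of rows. An FD
holds on rows iff it holds on values.

Let $G$ be a relation, let $L$ be a set of attributes disjoint from $\tau(G)$,
and let $\rho:L\to\tau(G)$. Take a new name $H$ with signature $\tau(G)\cup L$
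and the axioms
\[
\pi[\tau(G)]H\equiv G,\qquad
\pi[U,\rho(U)]H\sqsubseteq\pi[U,\rho(U)]\Eq\quad(U\in L).
\]
On rows, $\pi[L]H$ is then the image of $G$ under $t\mapsto t\circ\rho$.

To express a rule, take a new name $G$ with fresh attributes for $\bar x\bar y$,
and require its image on $\bar x$ to equal $P$. For each atom $A$ of $\psi$,
take a new name $G_A\sqsubseteq G$. Require the image of $G_A$ on the arguments
of $A$ to be included in the predicate of $A$, and the image of
$G\setminus G_A$ to be disjoint from it. Then $G_A$ consists of the tuples of
$G$ that satisfy $A$. Finally, require $G$ to be included in the Boolean
combination of the $G_A$ given by $\psi$, with negation taken relative to $G$.

In a model of these axioms the rows form a model of $\Gamma$, and the
restriction of the former is a relabelling of the restriction of the latter.
Conversely, take a model $M$ of $\Gamma$. On a countably infinite domain
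containing $M$, let $\Eq$ consist of the constant tuples over $M$. Let each $G$
consist of the tuples satisfying $P\wedge\psi$, interpret the names $G_A$ and
$H$ as described, and choose any objectification functions. This gives a model
of the TBox, whose relations are finite if $M$ is. \qed
\end{proof}

The mapping of a tame query follows the semijoin algorithm of
Yannakakis~\cite{Yan}.

\begin{lemma}\label{lem:upper}
If $q$ is tame for $F$, then $F\cup\{\delta_q\}$ has an encoding.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:rules}. The set $\Gamma$ contains $F$ and, if $n\ge1$,
the rule $V(\bar x)\to q(\bar x)$. For each disjunct $(X,\bar a)$ we add two
groups of rules.

The first group builds, for each fact $\alpha$, a predicate $G_\alpha$ with
arguments $\cl(\alpha)$. Start with $\alpha(\bar x)\to G^0(\bar x)$, and compute
$\cl(\alpha)$ one value at a time. Suppose step $j$ adds $y$ by applying
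$R:L\to U$ to the values $\bar x_L$. Take a new predicate $P$, a rule saying
that $P$ contains the projection of $R$ on $L$, and the rule
\[
G^{j-1}(\bar x)\to\exists y\bar z\,
\bigl(P(\bar x_L)\to R(\bar x_L,y,\bar z)\wedge G^j(\bar x,y)\bigr).
\]
Let $G_\alpha$ be the last $G^j$. The FDs determine each $y$. So in a model of
$\Gamma$, every homomorphism from $X$ maps $\cl(\alpha)$ to a tuple of
$G_\alpha$.

For the second group, root the join tree at a fact $\alpha_0$ whose closure
contains $\bar a$. For a fact $\alpha$ with parent $\alpha'$, let $M_\alpha$ be
a new atom with arguments $\cl(\alpha)\cap\cl(\alpha')$. This set is non-empty
because $X$ is connected. Let $M_{\alpha_0}$ be $V(\bar a)$, or falsity if
$n=0$. For each $\alpha$ add the rule
\[
G_\alpha\to\Bigl(\alpha\wedge\bigwedge_{\beta\text{ child of }\alpha}M_\beta\
\to\ M_\alpha\Bigr).
\]
By induction from the leaves, every homomorphism from $X$ makes every $M_\alpha$
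true. Hence $\Gamma$ entails $\delta_q$.

Conversely, take a database satisfying $F\cup\{\delta_q\}$. Let each $G^j$ be
total and each $P$ the relevant projection. Let $M_\alpha$ hold of the
assignments that extend to one satisfying all facts in the subtree of $\alpha$.
A variable used in that subtree and also outside it is an argument of
$M_\alpha$. So the assignments for different children can be combined, and all
rules hold. \qed
\end{proof}

\section{Gluing Models of \DLRp}

This section provides the two tools for the negative results. The first is a
preservation property. Apart from first-order definability, it is all that we
use about the logic.

\begin{lemma}\label{lem:glue}
Let $K_1,\dots,K_m$ be countable models of \KB. Suppose that each $K_i\cap K_j$
is empty or is a common elementary substructure of $K_i$ and $K_j$. Then \KB{}
has a model $N$ on $\bigcup_iK_i$ that interprets each concept and relation name
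by the union of its interpretations.
\end{lemma}
\begin{proof}
Call a non-empty tuple \emph{local} if its values lie in a single $K_i$. The
functions $\imath^{K_i}$ agree on common tuples, so together they define a map
on local tuples. This map is injective. Indeed, let
$\imath^{K_i}(t)=\imath^{K_j}(t')=d$. Then $d\in K_i\cap K_j$, so by
elementarity its unique preimages $t$ and $t'$ lie there too, and $t=t'$.

Keep this map on the local tuples with at least two attributes. Map all other
tuples injectively into the infinite set of former identifiers of one-attribute
tuples. This defines $\imath^N$, and each $\ell_{R\!N}^N$ is defined likewise.
Individuals are interpreted as in $K_1$, so the ABox holds.

We show by induction that $E^N=\bigcup_iE^{K_i}$ for every concept or relation
$E$. This implies that $N$ satisfies the TBox. By elementarity, $E^{K_i}$ and
$E^{K_j}$ agree on $K_i\cap K_j$. The claim for $E$ therefore also says that
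$E^N$ agrees with $E^{K_i}$ on $K_i$. The Boolean operators and selections
follow at once. So do the objectifications, since relations contain only local
tuples with at least two attributes.

For the counting constructs, it suffices to show that an element or tuple $s$ of
$K_i$ has equally many extensions in $R^{K_i}$ and in $R^N$. This is clear if it
has infinitely many in $R^{K_i}$. Suppose it has exactly $k$, and let
$t\in R^{K_j}$ extend $s$. Then $s$ lies in $K_i\cap K_j$. By elementarity it
has exactly $k$ extensions there and exactly $k$ in $K_j$. Hence $t$ lies in
$K_i\cap K_j$, and $t\in R^{K_i}$. \qed
\end{proof}

The second tool supplies models that can be glued. Let $\mathcal H$ be one of
the following classes of finite linearly ordered hypergraphs:
\begin{itemize}
\item all ordered graphs; or
\item for some $m\ge3$, all ordered $(m-1)$-uniform hypergraphs without an
\emph{$m$-clique}, that is, without $m$ vertices whose $(m-1)$-subsets are all
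edges.
\end{itemize}
Copies are always induced and order-preserving. The Ne\v{s}et\v{r}il--R\"odl
theorem~\cite{NR} states that for $W,W'\in\mathcal H$ there is
$W''\in\mathcal H$ such that every 2-colouring of the copies of $W$ in $W''$ is
constant within some copy of $W'$. Let $I$ be the Fra\"iss\'e limit of
$\mathcal H$, the countable homogeneous ordered hypergraph whose finite induced
subhypergraphs are those of $\mathcal H$. The next lemma is the standard
construction of generalised Ehrenfeucht--Mostowski models; see~\cite{Scow}.
Finite sets of vertices are read as increasing tuples.

\begin{lemma}\label{lem:em}
Let $K$ be a structure with Skolem functions in a countable vocabulary, and
identify the vertices of $I$ with distinct elements of $K$. For each infinite
ordered hypergraph $J$ whose finite induced subhypergraphs are in $\mathcal H$,
there is a model $K[J]$ of the theory of $K$, generated by the vertices of $J$,
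such that for all finite $W\subseteq J$:
\begin{enumerate}
\item[(a)] a formula that holds in $K$ of every copy of $W$ in $I$ holds of $W$
in $K[J]$;
\item[(b)] the type of $W$ in $K[J]$ depends only on the isomorphism type of the
ordered hypergraph $W$, and not on $J$.
\end{enumerate}
In particular, an inclusion $J\subseteq J'$ induces an elementary embedding of
$K[J]$ into $K[J']$.
\end{lemma}
\begin{proof}
Add to the theory of $K$ new constants for the vertices of $I$. Add the
sentences required by (a), and the sentences
$\varphi(W)\leftrightarrow\varphi(W')$ for all isomorphic finite
$W,W'\subseteq I$. Finitely many of these sentences mention only a finite
hypergraph $W^*$ and finitely many formulas. Apply the
Ne\v{s}et\v{r}il--R\"odl theorem once for each formula and isomorphism type. This
gives a copy of $W^*$ in $I$ on which the sentences hold in $K$.

By compactness the whole theory has a model. That model assigns a type to each
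member of $\mathcal H$, compatibly with taking subsets. By compactness again,
these types can be realised along $J$. Let $K[J]$ be the Skolem hull of $J$.
\qed
\end{proof}

\section{Expressiveness of \DLRp{} for Joins}

Fix a disjunct $(X,\bar a)$ of $q$ and open sets $S_1,\dots,S_m$, with $m\ge3$,
such that no fact meets them all. Write $[m]=\{1,\dots,m\}$ and
$\supp(x)=\{i\mid x\in S_i\}$, and extend $\supp$ to facts and tuples by taking
unions. Thus $\supp(\alpha)\subsetneq[m]$ for every fact $\alpha$.

We build a database $Y$ by the colouring construction of~\cite{GLVV}, which is
also used for lower bounds in~\cite{CCM}. Let $I$ be the limit of the
$(m-1)$-uniform hypergraphs without an $m$-clique. For $A\subsetneq[m]$, call
$z:A\to I$ \emph{admissible} if it is injective and, in case $|A|=m-1$, its
image is an edge. Admissible maps restrict to admissible maps. By homogeneity,
they also extend to every larger proper subset of $[m]$.

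If the domain of $z$ contains $\supp(x)$, put $x[z]=(x,z|_{\supp(x)})$. Let
\[
Y=\{\alpha[z]\mid\alpha\in X,\ z\text{ admissible on }\supp(\alpha)\},
\]
where $\alpha[z]$ replaces each $x$ by $x[z]$. The values of $Y$ are exactly the
pairs $(x,z)$ with $z$ admissible on $\supp(x)$. The map $h(x,z)=x$ is a
homomorphism from $Y$ to $X$.

The database $Y$ satisfies $F$. Indeed, let $R:L\to U$ be in $F$, and let the
$R$-facts $\alpha[z]$ and $\beta[z']$ agree on $L$. Then $\alpha$ and $\beta$
agree on $L$, so they have the same $U$-value $y$. Since the $S_i$ are open,
$\supp(y)$ is covered by the supports of the $L$-values. On these supports $z$
and $z'$ agree, so $y[z]=y[z']$.

The next lemma shows that no knowledge base can tell that $I$ has no $m$-clique.

\begin{lemma}\label{lem:clique}
Let \KB{} encode $F\cup\{\delta_q\}$. If $n=0$, assume that $q$ is false in $Y$.
Then there are a countable model $N$ of \KB{} and a homomorphism $f:X\to N$ with
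the following property. If $n\ge1$ and $f(\bar a)\in V^N$, then
$\supp(\bar a)\ne[m]$ and $h(\bar c)=\bar a$ for some $\bar c\in q(Y)$.
\end{lemma}
\begin{proof}
There is a countable model $K$ of \KB{} whose restriction is $Y$, together with
$V=q(Y)$ if $n\ge1$. Identify the vertices of $I$ with arbitrary distinct
elements of $K$. For each value $x$ of $X$, add a function $g_x$ of arity
$|\supp(x)|$ such that $g_x(z)=(x,z)$ for all admissible $z$. Then add Skolem
functions.

\smallskip\noindent\emph{A hypergraph with one clique.}
Start with an $m$-clique on the vertices $[m]$. Given $i\ne j$ in $[m]$ and a
finite set $W$ of existing vertices with $i,j\notin W$, add a new vertex $i'$
immediately after $i$ in the order. Its edges are the sets $e\cup\{i'\}$ such
that $e\subseteq W$ and $e\cup\{i\}$ is an edge. Then $W\cup\{i'\}$ is
isomorphic to $W\cup\{i\}$ over $W$, and we call $i'$ a \emph{twin} of $i$ over
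$W$.

This step creates no $m$-clique. A new one would lie in $W\cup\{i'\}$, and
replacing $i'$ by $i$ would give an older clique that omits $j$. Repeat the step
countably often, so that every triple $(i,j,W)$ is treated. The result has
vertex set $[m]\cup B$, where $B$ is the set of added vertices, and $[m]$ is its
only $m$-clique.

\smallskip\noindent\emph{The pieces.}
For $A\subsetneq[m]$, Lemma~\ref{lem:em} gives a countable model
$K_A=K[A\cup B]$ of \KB. For $A'\subseteq A$ it gives elementary embeddings
$K_{A'}\to K_A$, and these commute. We claim that, for $A',A''\subseteq A$, the
images of $K_{A'}$ and $K_{A''}$ in $K_A$ intersect in the image of
$K_{A'\cap A''}$.

Let $t(\bar u)=t'(\bar v)$ in $K_A$, for terms $t,t'$ and vertices
$\bar u\subseteq A'\cup B$ and $\bar v\subseteq A''\cup B$. Suppose that
$i\in A'\setminus A''$ occurs in $\bar u$. Some $j\in[m]$ lies outside $A$, so
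$i$ has a twin in $B$ over the other vertices of $\bar u\bar v$. By (b), the
equation still holds when $i$ is replaced by this twin, and its right-hand side
is unchanged. Repeating this gives a term over $(A'\cap A'')\cup B$ with the
same value, which proves the claim.

Each element of $K_A$ therefore comes from an element $d_0\in K_{A_0}$ for a
least set $A_0\subseteq A$, and the embeddings preserve the pair $(A_0,d_0)$.
Rename every element as this pair. The embeddings become inclusions, and
\begin{equation}\label{eq:meet}
K_A\cap K_{A'}=K_{A\cap A'}\qquad\text{for all }A,A'\subsetneq[m].
\end{equation}
Let $N$ be the model that Lemma~\ref{lem:glue} gives for the structures
$K_{[m]\setminus\{i\}}$, $i\in[m]$.

\smallskip\noindent\emph{The homomorphism.}
Let $f(x)\in K_{\supp(x)}$ be the value of $g_x$ at the vertices $\supp(x)$. For
a fact $\alpha$, every copy in $I$ of the hypergraph $\supp(\alpha)$ is an
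admissible map $z$, and $\alpha[z]$ holds in $K$. By (a), $f(\alpha)$ holds in
$K_{\supp(\alpha)}$, and hence in $N$. So $f$ is a homomorphism.

Next, $f(x)\notin K_{[m]\setminus\{i\}}$ whenever $i\in\supp(x)$. Otherwise,
by~\eqref{eq:meet}, we have $g_x(\dots,i,\dots)=t(\bar w)$ in $K_{\supp(x)}$,
where $\bar w$ omits $i$. Replace $i$ by a twin $i'$ over the other vertices in
this equation. By (b), we obtain $g_x(\dots,i',\dots)=g_x(\dots,i,\dots)$. This
contradicts (a), because $g_x$ is injective on admissible maps.

Finally, let $n\ge1$ and $f(\bar a)\in V^N$. Then $V(f(\bar a))$ holds in some
$K_{[m]\setminus\{i\}}$, and so $i\notin\supp(\bar a)$. By (a), applied to the
negated formula, $V(\bar a[z])$ holds in $K$ for at least one copy $z$ of
$\supp(\bar a)$. Take $\bar c=\bar a[z]$. \qed
\end{proof}

The classification follows by choosing the sets $S_i$.

\begin{theorem}\label{th:main}
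Let $F$ be a finite set of FDs with non-empty left-hand sides, and let $q$ be a
typed, constant-free union of conjunctive queries. Then $F\cup\{\delta_q\}$ has
a \DLRp{} encoding iff $q$ is tame for $F$.
\end{theorem}
\begin{proof}
($\Leftarrow$) This is Lemma~\ref{lem:upper}.

($\Rightarrow$) Let \KB{} be an encoding, and suppose that a disjunct
$(X,\bar a)$ violates a condition of Definition~\ref{def:tame}.

\emph{Condition 1.} Split $X$ into non-empty databases $X_1,X_2$ with no common
value. By Lemma~\ref{lem:section}, applied to the inclusions, $\bar a$ is an
answer in neither. Thus \KB{} has disjoint models whose restrictions are $X_1$
and $X_2$, with $V=q(X_i)$ if $n\ge1$. Their union, given by
Lemma~\ref{lem:glue}, contains $X$. If $n\ge1$, it does not contain $V(\bar a)$.
In either case it violates $\delta_q$.

\emph{Condition 2.} Here $n\ge1$. Let the $S_i$ be the complements of the sets
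$\cl(\alpha)$, repeated if necessary so that $m\ge3$. No fact meets them all,
but $\bar a$ does. Hence $\supp(\bar a)=[m]$. In the model of
Lemma~\ref{lem:clique}, $f(\bar a)$ is then an answer that is missing from $V$.

\emph{Condition 3.} Take the $S_i$ from Lemma~\ref{lem:sets}. Suppose that
$s:X\to Y$ is a homomorphism with $h\circ s=\mathrm{id}$, and write
$s(x)=(x,z_x)$. Each $s(\alpha)$ has the form $\alpha[z]$. So $z_x(i)=z_y(i)$
whenever $x,y\in S_i$ occur in a common fact. As $S_i$ is connected, $z_x(i)$ is
the same vertex $v_i$ for all $x\in S_i$. For each $j$, some fact has support
$[m]\setminus\{j\}$, so the vertices $v_i$ with $i\ne j$ are distinct and form
an edge. Since $m\ge3$, the vertices $v_1,\dots,v_m$ form an $m$-clique of $I$,
which is impossible.

By Lemma~\ref{lem:section}, therefore, no $\bar c\in q(Y)$ has
$h(\bar c)=\bar a$. If $n=0$, this says that $q$ is false in $Y$, and
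Lemma~\ref{lem:clique} gives a model of \KB{} in which $q$ is true. If $n\ge1$,
it gives a model in which the answer $f(\bar a)$ is missing from $V$. \qed
\end{proof}

Let $R_1,\dots,R_r$, with $r\ge2$, be relation names any two of which share
exactly the attribute $U$. Their \emph{equijoin} is their natural join. We say
that a set of attributes is a key of $R_i$ when $F$ implies this.

\begin{corollary}\label{cor:join}
The equijoin of $R_1,\dots,R_r$ can be encoded together with $F$ iff $U$ is a
key of all but at most one of the $R_i$.
\end{corollary}
\begin{proof}
The query is normalised and connected, and all its variables are answer
variables. For $j\ne i$, the closure of the $i$-th atom contains the $j$-th atom
iff $U$ is a key of $R_j$. So the stated condition is condition~2. When one
closure contains all variables, a star centred there is a join tree. \qed
\end{proof}

\section{External Uniqueness Axioms}

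Keep $R_1,\dots,R_r$ as above, and let $L_i=\tau(R_i)\setminus\{U\}$. The
\emph{external uniqueness axiom} $\varepsilon$ says that the equijoin satisfies
$L_1\cup\dots\cup L_r\to U$. It is the identification axiom of~\cite{CDL} for
the concept $\top$.

Theorem~\ref{th:main} does not decide when $\varepsilon$ has an encoding. An
encoding need not define the join, and a violation of $\varepsilon$ involves an
inequality. We use a different gluing, with four pieces arranged in a cycle.

\begin{theorem}\label{th:ext}
Let $F$ be a finite set of FDs with non-empty left-hand sides. Then
$F\cup\{\varepsilon\}$ has a \DLRp{} encoding iff $L_i$ is a key of $R_i$ for
some $i$, or $U$ is a key of all but at most one of the $R_i$.
\end{theorem}
\begin{proof}
($\Leftarrow$) In the first case $F$ implies $\varepsilon$. In the second,
define the join by Corollary~\ref{cor:join} and impose the FD on it.

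($\Rightarrow$) Suppose that no $L_i$ is a key of $R_i$, that $U$ is a key of
neither $R_1$ nor $R_2$, and that \KB{} is an encoding. Let $C_i$ be the closure
of $\{U\}$ under the FDs of $R_i$. Let $I$ be the limit of all ordered graphs,
and let $c$ be a new value. Write $t_i(u,a)$ for the tuple over $\tau(R_i)$ with
value $u$ on $U$, value $c$ on $C_i\setminus\{U\}$, and value $a$ elsewhere.
Consider the database with the facts
\begin{itemize}
\item $R_1(t_1(u,a))$, for each finite clique $a$ of $I$ and each $u\in a$;
\item $R_2(t_2(u,b))$, for each finite independent set $b$ of $I$ and each
$u\in b$;
\item $R_i(t_i(u,c))$, for each $i>2$ and each vertex $u$.
\end{itemize}
Two distinct $R_i$-tuples agree exactly on $C_i$, on $L_i$, or on $C_i\cap L_i$.
These sets are closed under the FDs of $R_i$, so $F$ holds. The values $a$ and
$b$ do occur in their tuples, because $C_1\ne\tau(R_1)$ and $C_2\ne\tau(R_2)$.
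A clique and an independent set share at most one vertex, so $\varepsilon$ holds
as well.

Let $K$ be a countable model of \KB{} with this restriction, expanded by a
constant for $c$ and by Skolem functions. Let $\rho_1(u,a)$ be the conjunction
of $R_1(t_1(u,a))$ and all $R_i(t_i(u,c))$ with $i>2$. Let $\rho_2(u,b)$ be
$R_2(t_2(u,b))$.

Define an ordered graph $J$ whose vertices are $B=\{w_0<w_1<\cdots\}$, followed
by an uncountable clique $P$, followed by an uncountable independent set $Q$.
There are no edges between $P$ and $Q$. The vertex $w_k$ is adjacent to all
later vertices if $k$ is even, and to none of them if $k$ is odd. By
Lemma~\ref{lem:em}(a) and compactness, some elementary extension of $K[J]$ has
elements $a,b$ such that
\[
\rho_1(u,a)\ \text{ for all }u\in P,\qquad \rho_2(v,b)\ \text{ for all }v\in Q.
\]
In this extension, let $\hull{\bar d}$ denote the Skolem hull of
$B\cup\bar d$, and let $K_0$ be the Skolem hull of $B$. These hulls are
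countable elementary substructures, and hence models of \KB.

For $u<u'$ in $P$ we have $\hull u\cap\hull{u'}=K_0$. Indeed, suppose that
$t(\bar w,u)=t'(\bar w,u')$ with $\bar w\subseteq B$. For large even $k$, the
ordered graphs on $\bar w,u,u'$ and on $\bar w,w_k,u'$ are isomorphic. By (b),
$t'(\bar w,u')=t(\bar w,w_k)$, which lies in $K_0$. The same argument with odd
$k$ applies to $Q$.

The uncountably many sets $\hull u\setminus K_0$, for $u\in P$, are thus
pairwise disjoint, while $\hull a$ is countable. So there is
$u\in P\setminus K_0$ with $\hull u\cap\hull a=K_0$. Likewise there is $v\in Q$
with $\hull v\cap\hull b=K_0$. By (b), the map $u\mapsto v$ extends to an
isomorphism from $\hull u$ to $\hull v$ that fixes $K_0$.

Take two copies $K_1,K_1'$ of $\hull{u,a}$ that share exactly $\hull a$. Take
two copies $K_2,K_2'$ of $\hull{v,b}$ that share exactly $\hull b$. The two
copies of $\hull u$ meet exactly in $K_0$, and so do the two copies of
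$\hull v$. We can therefore identify $\hull u$ in $K_1$ with $\hull v$ in $K_2$,
and $\hull u$ in $K_1'$ with $\hull v$ in $K_2'$, without identifying anything
else. Now $K_1\cap K_2$ and $K_1'\cap K_2'$ are the two copies of $\hull u$, and
$K_1\cap K_2'=K_1'\cap K_2=K_0$.

All pairwise intersections are common elementary substructures, so
Lemma~\ref{lem:glue} gives a model of \KB. The two copies of $u$ are distinct in
it, and both satisfy $\rho_1(x,a)\wedge\rho_2(x,b)$. This violates
$\varepsilon$. \qed
\end{proof}

In particular, without FDs no external uniqueness axiom on two or more relations
has an encoding. This does not conflict with the ABox saturation method
of~\cite{CDL}, which decides reasoning problems and does not aim to preserve
models.

\section{Encodings over Finite Databases}

The proofs above glue infinite models, and this cannot be avoided. In a finite
model, a relation that is closed under a cyclic successor in each argument
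contains every tuple over the cycle. Rules can then quantify over all these
tuples.

\begin{theorem}\label{th:fin}
Let $\mathcal C$ be a class of finite databases that is in NP, contains the
empty database, and is closed under relabelling. Then $\mathcal C$ has a finite
\DLRp{} encoding iff it is closed under disjoint unions.
\end{theorem}
\begin{proof}
($\Rightarrow$) Apply Lemma~\ref{lem:glue} to two disjoint models.

($\Leftarrow$) View each non-empty member of $\mathcal C$ as a structure on its
set of values. By Fagin's theorem~\cite{Fagin} and Skolem normal form, these are
the finite models of a sentence
$\exists\bar P\,\forall x_1\dots x_k\,\exists\bar y\,\psi$, with $\psi$
relational and quantifier-free.

Take further predicates $\Suc$, $\Root$, $\Lt$ and $G$. Use FDs to make $\Root$
a partial function and $\Suc$ an injective partial function. Let $x\sim y$ be
the existential formula saying that $x$ and $y$ both have a $\Suc$-successor and
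have a common $\Root$-value. Add the following sentences, for all schema names
$R$ and all $i\le k$:
\begin{align*}
R(\bar x)&\to\textstyle\bigwedge_j x_1\sim x_j,\\
\Suc(x,y)&\to x\sim y\wedge G(x,\dots,x)\wedge(\Root(y,y)\vee\Lt(x,y)),\\
\Lt(x,y)&\to x\ne y\wedge\exists z\,\bigl(\Suc(y,z)\wedge
  (\Root(z,z)\vee\Lt(x,z))\bigr),\\
G(\bar x)&\to\exists z\,\bigl(\Suc(x_i,z)\wedge
  G(x_1,\dots,x_{i-1},z,x_{i+1},\dots,x_k)\bigr),\\
G(\bar x)&\to\exists\bar y\,\bigl(\psi(\bar x,\bar y)\wedge
  \textstyle\bigwedge_j x_1\sim y_j\bigr).
\end{align*}
They become rules when the existential quantifiers are moved to the front of
each conclusion.

In a finite model, $\Suc$ permutes its domain and $\Root$ is constant on each
cycle. Each cycle contains some $z$ with $\Root(z,z)$, since otherwise $\Lt$
would propagate around the cycle and give $\Lt(x,x)$. So $x\sim y$ holds iff $x$
and $y$ lie on the same cycle. Every fact over the schema therefore lies within
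one cycle. Moreover, $G$ contains every $k$-tuple over a cycle, so each cycle
satisfies $\forall\bar x\,\exists\bar y\,\psi$. The restriction is thus a
possibly empty disjoint union of members of $\mathcal C$, and belongs to
$\mathcal C$.

Conversely, take a member of $\mathcal C$ and order its values linearly by
$\Lt$. Let $\Suc$ be the cyclic successor, let $\Root$ map every value to the
least one, and let $G$ be total. With suitable $\bar P$, all the sentences hold.
Lemma~\ref{lem:rules} now gives the finite encoding. \qed
\end{proof}

\begin{corollary}\label{cor:fin}
Let $F$, $q$ and $\varepsilon$ be as in Theorems~\ref{th:main}
and~\ref{th:ext}. Then $F\cup\{\varepsilon\}$ always has a finite encoding, and
$F\cup\{\delta_q\}$ has one iff every disjunct of the normal form of $q$ is
connected.
\end{corollary}
\begin{proof}
Both classes satisfy the hypotheses of Theorem~\ref{th:fin}. Disjoint unions
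preserve $F$ and $\varepsilon$, and they preserve $\delta_q$ if all disjuncts
are connected. If some disjunct is not, the argument for condition~1 in
Theorem~\ref{th:main} gives two finite databases whose union violates
$\delta_q$. \qed
\end{proof}

\section{Conclusions}

We have determined which typed, constant-free unions of conjunctive queries, and
which external uniqueness axioms, can be encoded in \DLRp{} over a schema with
functional dependencies. Under the standard semantics, the general equijoin and
the general external uniqueness axiom cannot. A translation of conceptual models
into the logic must therefore treat them as additional constructs, or rely on
keys. Whenever an encoding exists, there is one that uses no ABox, no
objectification and no cardinality above one. With finite relations, only
disconnected queries remain out of reach.

Two questions remain open. Our negative results apply to the decidable fragment
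\DLRpm, but our encodings use overlapping projections and lie outside it, so the
exact boundary for \DLRpm{} is not known. It would also be useful to extend
Theorem~\ref{th:ext} to arbitrary equality-generating dependencies.

\begin{thebibliography}{99}

\bibitem{AHV} Abiteboul, S., Hull, R., Vianu, V.: Foundations of Databases.
Addison-Wesley (1995)

\bibitem{AFPS} Artale, A., Franconi, E., Pe\~naloza, R., Sportelli, F.: A
decidable very expressive description logic for databases (extended version).
arXiv:1707.08468 (2017)

\bibitem{BFMY} Beeri, C., Fagin, R., Maier, D., Yannakakis, M.: On the
desirability of acyclic database schemes. J. ACM 30(3), 479--513 (1983)

\bibitem{BBV} Benedikt, M., Bourhis, P., Vanden Boom, M.: Definability and
interpolation within decidable fixpoint logics. arXiv:1705.01823 (2017)

\bibitem{CDL} Calvanese, D., De Giacomo, G., Lenzerini, M.: Identification
constraints and functional dependencies in description logics. In: Proc. IJCAI
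(2001)

\bibitem{CCM} Capelli, F., Carmeli, N., Mengel, S.: Lexicographic direct access
with functional dependencies. arXiv:2607.13875 (2026)

\bibitem{CK} Carmeli, N., Kr\"oll, M.: Enumeration complexity of conjunctive
queries with functional dependencies. arXiv:1712.07880 (2017)

\bibitem{CoKa} Cosmadakis, S.S., Kanellakis, P.C.: Equational theories and
database constraints. In: Proc. STOC (1985)

\bibitem{Fagin} Fagin, R.: Generalized first-order spectra and polynomial-time
recognizable sets. In: Complexity of Computation, SIAM--AMS Proc. 7, 43--73
(1974)

\bibitem{GLVV} Gottlob, G., Lee, S.T., Valiant, G., Valiant, P.: Size and
treewidth bounds for conjunctive queries. J. ACM 59(3) (2012)

\bibitem{GLS} Gottlob, G., Leone, N., Scarcello, F.: Robbers, marshals, and
guards: game theoretic and logical characterizations of hypertree width.
J. Comput. Syst. Sci. 66(4), 775--808 (2003)

\bibitem{KLWZ} Konev, B., Lutz, C., Wolter, F., Zakharyaschev, M.: Conservative
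rewritability of description logic TBoxes. In: Proc. IJCAI (2016)

\bibitem{LB} Lower bounds and linear-time dichotomies for conjunctive queries
with functional dependencies and partition constraints. arXiv:2612.07381 (2026)

\bibitem{NR} Ne\v{s}et\v{r}il, J., R\"odl, V.: Ramsey classes of set systems.
J. Combin. Theory Ser. A 34(2), 183--201 (1983)

\bibitem{Scow} Scow, L.: Characterization of NIP theories by ordered
graph-indiscernibles. Ann. Pure Appl. Logic 163(11), 1624--1641 (2012)

\bibitem{Yan} Yannakakis, M.: Algorithms for acyclic database schemes. In: Proc.
VLDB (1981)

\end{thebibliography}
\end{document}
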